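# Limits of penalty and relaxation tuning for the customized proximal point algorithm and ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed customized proximal point algorithm, equivalently the generalized ADMM, has a scalar penalty and a scalar relaxation factor. We ask whether choosing them well at every iteration can improve the worst-case KKT residual on two-block convex programs. Untuned ADMM reaches a residual of order $R/\sqrt N$ in $N$ iterations, where $R$ is the initial distance to a solution. We prove three lower bounds, each on problems that depend on $N$. For the iterates themselves, no positive penalties and real relaxation factors improve the bound of untuned ADMM, even in the constant. If the output may be any function of the computed data, the residual is $\Omega(R/\sqrt{\kappa N})$ for penalties in $[1/\kappa,\kappa]$ and arbitrary real relaxation factors. Our main theorem removes the restriction on the penalties: for relaxation factors in $[0,\bar\gamma]$ with $\bar\gamma\ge2$, and any output, the residual is $\Omega(R/\sqrt{\bar\gamma N\log N})$. Thus, within these parameter ranges, no adaptive or randomized tuning, combined with any averaging or extrapolation of the output, improves the exponent $1/2$. Anchoring the iteration is known to give the exponent $1$.

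**Keywords:** Proximal point algorithm, alternating direction method, over-relaxation, adaptive penalty, KKT residual, lower bound

## 1 Introduction

We consider the separable convex program
$$\min\{F(x)+G(y)\mid Ax+By=b\},\tag{1.1}$$
where $F$ and $G$ are closed proper convex functions into which any constraint sets have been absorbed. We assume that (1.1) has a KKT point and that the subproblems below are solvable.

Cai, Gu, He and Yuan [4] derived a customized proximal point algorithm (PPA) for (1.1) and added a relaxation step. Their aim was to accelerate the alternating direction method of multipliers (ADMM) at no extra cost. They proved an $O(1/N)$ bound on a gap function at the average of $N$ iterates. Their stopping tests use residuals instead, and for the residual the guarantee is only $O(N^{-1/2})$ [7, 10].

The same aim has since been pursued in two ways. The first keeps the iteration and chooses its parameters more carefully. Examples are self-adaptive penalties [11], joint adaptation of penalty and relaxation [21], line searches [9] and learned policies [14]. On restricted classes this does improve the order of convergence. Growing penalties help when one function is strongly convex [20], and long relaxation steps accelerate the PPA for a single convex function [1, 18]. The second way changes the iteration. Halpern anchoring gives an $O(1/N)$ residual [12, 13], which is optimal for nonexpansive maps [16]. It is natural to ask whether the first way, perhaps followed by a well-chosen average, can match the second on the general problem (1.1).

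The closest negative result we know is due to Chen, Sun, Yuan, Zhang and Zhao [5]. They show that classical ADMM can have KKT residual $\Omega(N^{-1/2})$ at both its last iterate and its equal-weight average. Contreras and Cominetti [6] obtain this order for the last Krasnosel'skii–Mann iterate of a nonexpansive map in normed spaces, with varying averaging coefficients. These results do not cover varying penalties or general outputs. Both extensions need new arguments. Changing the penalty changes the metric in which the iteration contracts, and averaging is very effective on the usual linear examples.

Let $R$ denote the initial distance to a solution. Our results are the following.

1). For each $N$ there is a problem with two planes in $\mathbb R^4$ on which, for all positive penalties and real relaxation factors, none of the first $N$ iterates beats the worst-case bound of untuned ADMM (Theorem 3.1).

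2). For penalties in $[1/\kappa,\kappa]$ and real relaxation factors, every output computed from $N$ iterations has worst-case residual $\Omega(R/\sqrt{\kappa N})$, already in $\mathbb R^5$ (Theorem 4.1).

3). For arbitrary positive penalties and relaxation factors in $[0,\bar\gamma]$, $\bar\gamma\ge 2$, every such output has worst-case residual $\Omega(R/\sqrt{\bar\gamma N\log N})$, in dimension $O(N)$ (Theorem 5.6).

Each bound uses one finite list of problems for all parameter sequences at once. It therefore holds even if every permitted tuning is run in parallel and the results are combined.

Some ingredients are classical: subspaces at a small angle [2, 7], the method of partial inverses [17], indistinguishable problems [15], and chains whose links alternate between two functions [19]. We add an oriented area that changes of penalty do not affect, and a fixed convex function whose curvature follows the penalties.

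Section 2 describes the method and this area. Sections 3, 4 and 5 prove the three results in turn, and Section 6 records what remains open.

## 2 Preliminaries

Call a pair $w=(x,\lambda)$ *admissible* if $A^T\lambda\in\partial F(x)$. From an admissible $w^0$, with penalties $\beta_k>0$ and relaxation factors $\gamma_k\in\mathbb R$, the method computes
$$\begin{cases}
y^k\in\arg\min_y\{G(y)-\langle\lambda^k,By\rangle+\frac{\beta_k}2\|Ax^k+By-b\|^2\},\\
r^k=Ax^k+By^k-b,\\
x^{k+1}\in\arg\min_x\{F(x)-\langle\lambda^k,Ax\rangle+\frac{\beta_k}2\|A(x-x^k)+\gamma_kr^k\|^2\},\\
\lambda^{k+1}=\lambda^k-\beta_k\big(A(x^{k+1}-x^k)+\gamma_kr^k\big).
\end{cases}\tag{2.1}$$
Every $w^k$ is admissible. This is the generalized ADMM of [8], with the penalty changed in the usual way, after a multiplier update [3, 21]. It is classical ADMM when $\gamma_k=1$.

For constant $\beta$, (2.1) generates the points $(\tilde x^k,\tilde y^k,\tilde\lambda^k)$ of Algorithm 2 in [4]. Indeed, that algorithm uses its relaxed pair only through the vector $\lambda-\beta(By-b)=\tilde\lambda^k+\beta A\tilde x^k$, and both schemes subtract $\gamma_k\beta r^k$ from this vector. Throughout, a varying penalty is meant in the sense of (2.1).

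We normalize the reference penalty to $1$. For admissible $w$, let $y$ solve the first subproblem in (2.1) with $\beta=1$, and put
$$\operatorname{res}(w)=\|Ax+By-b\|,\qquad R=\inf\|A(x^0-x^*)+\lambda^0-\lambda^*\|,$$
where the infimum is over KKT points. In the notation of [4], these are $\|v-\tilde v\|_M$ and the $M$-distance from $v^0$ to the solution set.

For $\beta_k=\gamma_k=1$, the sequence $\lambda^k+Ax^k$ is a proximal point sequence of a maximal monotone operator [8]. The sharp estimate of Gu and Yang [10] then gives
$$\operatorname{res}(w^N)^2\le\tau_NR^2,\qquad \tau_N=\frac1{N+1}\Big(\frac N{N+1}\Big)^N.\tag{2.2}$$
The anchored iteration gives $\operatorname{res}(w^N)\le R/(N+1)$ [12, 13].

All our examples have $A=-I$, $B=I$, $b=0$ and $F=\iota_U$, the indicator of a subspace $U$. Let $\Pi$ and $\Pi^\perp$ be the projections onto $U$ and $U^\perp$. Admissibility means $x\in U$ and $\lambda\in U^\perp$. With $t_k=1/\beta_k$, (2.1) becomes
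$$\begin{gathered}y^k+t_kg^k=x^k+t_k\lambda^k,\qquad g^k\in\partial G(y^k),\\
x^{k+1}=x^k+\gamma_k(\Pi y^k-x^k),\qquad\lambda^{k+1}=\lambda^k+\gamma_k(\Pi^\perp g^k-\lambda^k).\end{gathered}\tag{2.3}$$
The first line determines $(y^k,g^k)$ uniquely. If $y+g=x+\lambda$ and $g\in\partial G(y)$, then
$$\operatorname{res}(w)^2=\|y-x\|^2=\|g-\lambda\|^2=\|\Pi^\perp y\|^2+\|\Pi g\|^2.\tag{2.4}$$

**Remark 2.1.** Nothing is lost by considering only admissible outputs. For an arbitrary triple $(x,y,\lambda)$, the usual KKT residual is the Euclidean norm of $(R_1,R_2,R_3)$, where
$$R_1=\|x-\operatorname{prox}_F(x-\lambda)\|=\|\Pi^\perp x+\Pi\lambda\|,\quad R_2=\|y-\operatorname{prox}_G(y+\lambda)\|,\quad R_3=\|y-x\|.$$
Since $\operatorname{prox}_G$ is nonexpansive, $\operatorname{res}(\Pi x,\Pi^\perp\lambda)\le2R_1+R_2+2R_3$. Hence the bounds of Sections 4 and 5, divided by $3$, hold for the KKT residual of arbitrary triples.

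Each example contains a block $\mathbb C^2\cong\mathbb R^4$, called the *rotor*, in which $U$ is $\mathbb C\times\{0\}$. We write the rotor parts of $x,\lambda,y,g$ as $(u,0)$, $(0,v)$, $(\xi,\xi')$, $(\zeta',\zeta)$, respectively. Put $u\wedge v=\operatorname{Im}(\bar uv)$ and $J_k=u^k\wedge v^k$. We always start from $u^0=1$ and $v^0=i$, so that $J_0=1$.

**Lemma 2.2.** *Suppose that at iteration $k$*
$$\zeta'=\mu\xi+\theta\zeta,\qquad\xi'=\nu\zeta-\theta\xi,\tag{2.5}$$
*with $\mu,\nu\ge0$ and $\theta>0$. Put $a_k=t_k\mu+\nu/t_k$ and $q=\theta^2+\mu\nu$. Then*
$$J_k=(1+a_k+q)\,\xi\wedge\zeta,\qquad J_{k+1}=\big(1+(1-\gamma_k)a_k+(1-\gamma_k)^2q\big)\,\xi\wedge\zeta.$$

*Proof.* By (2.3), $(u^k,v^k)$ and $(u^{k+1},v^{k+1})$ equal $(\xi+ht_k\zeta',\ \zeta+h\xi'/t_k)$ with $h=1$ and $h=1-\gamma_k$, respectively. By (2.5), the wedge product of this pair is $[(1+ht_k\mu)(1+h\nu/t_k)+h^2\theta^2]\,\xi\wedge\zeta$. □

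## 3 An exact bound for the iterates

When $\mu=\nu=0$, the penalty disappears from Lemma 2.2. This gives the first result.

**Theorem 3.1.** *For each $N\ge1$ there are a problem (1.1), with $F$ and $G$ indicators of planes in $\mathbb R^4$, and a starting pair with $R>0$, such that for all $\beta_k>0$ and $\gamma_k\in\mathbb R$,*
$$\operatorname{res}(w^k)^2\ge\tau_NR^2\qquad(0\le k\le N).$$
*In view of (2.2), the choice $\beta_k=\gamma_k=1$ is exactly minimax optimal for the last iterate.*

*Proof.* Take the rotor alone, and let $G$ be the indicator of $\{\xi'=-\theta\xi\}$. Then (2.5) holds with $\mu=\nu=0$. The only KKT point is $0$, so $R^2=2$. Lemma 2.2 gives $J_k\ge(1+\theta^2)^{-k}$. By (2.4),
$$\operatorname{res}(w^k)^2=\frac{\theta^2}{1+\theta^2}\big(|u^k|^2+|v^k|^2\big)\ge\frac{2\theta^2J_k}{1+\theta^2}\ge\frac{\theta^2R^2}{(1+\theta^2)^{k+1}}.$$
Choose $\theta^2=1/N$. □

**Remark 3.2.** In this example the distance to the solution is $L\operatorname{res}(w)$, where $L^2=1+\theta^{-2}$. Every tuning needs at least $2(L^2-1)\log(1/\epsilon)$ iterations to reduce that distance by the factor $\epsilon$. Restarting the anchored iteration every $\lceil2L\rceil$ steps needs $O(L\log(1/\epsilon))$.

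## 4 Arbitrary outputs with bounded penalties

The preceding example is linear, so its solution can be recovered from its iterates. To defeat all outputs, we add a little curvature and hide a choice of sign near the origin, where the iterates cannot go.

**Theorem 4.1.** *Let $N\ge1$ and $\kappa\ge1$. There are two problems (1.1) in $\mathbb R^5$ that differ only in $G$, and a common starting pair with $R\le2$ for both, such that:*

*(i) for all $\beta_k\in[1/\kappa,\kappa]$ and $\gamma_k\in\mathbb R$, the first $N$ iterations give the same iterates and objective values on both problems;*

*(ii) every admissible pair has residual at least $1/(64\sqrt{\kappa N})$ on one of them.*

*Proof.* Let $\theta^2=1/(10N)$ and $\delta=\theta^2/\kappa$. Add to the rotor a coordinate $z$ that belongs to $U$ and starts at $0$. With $\eta=(\xi'+\theta\xi)/\delta$, define
$$H=\tfrac\delta2(|\xi|^2+|\eta|^2),\qquad G_\pm=\max\{H,\ \delta/4\pm\sqrt\delta\,z\}.$$
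The point with zero rotor part and $z=\mp\sqrt\delta/4$ is a solution with zero multiplier. Hence $R\le2$.

Run (2.3) with $G=H$. Then $z$ remains $0$, $\zeta=\eta$, and (2.5) holds with $\mu=\nu=\delta$. Thus $a_k\le2\theta^2$ and $\theta^2\le q\le2\theta^2$. For every real $h$,
$$1+ha_k+h^2q\ge1-a_k^2/(4q)\ge1-\theta^2.$$
Lemma 2.2 gives $\xi^k\wedge\zeta^k\ge(1-5\theta^2)^{k+1}\ge1/2$ for $k<N$. Hence $H(y^k)\ge\delta/2$, and both $G_\pm$ agree with $H$ near $y^k$. This proves (i).

Given an admissible $(x,\lambda)$, choose the sign for which $\pm x_z\ge0$. Suppose that its residual for $G_\pm$ is at most $\varepsilon=\sqrt\delta/20$, and take $(y,g)$ as in (2.4). Let $\varrho$ be the weight of the affine piece in $g$. Then $\varrho\sqrt\delta=|g_z|\le\varepsilon$, so the piece $H$ is active. Since $\pm z\ge-\varepsilon$, it follows that $H\ge\delta/5$. Now $\zeta'=(1-\varrho)(\delta\xi+\theta\eta)$ and $\xi'=\delta\eta-\theta\xi$, whence
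$$\varepsilon^2\ge|\zeta'|^2+|\xi'|^2\ge(1-\varrho)^2(\theta^2+\delta^2)\,\frac{2H}\delta\ge\frac\delta3.$$
This is false. Since $\varepsilon\ge1/(64\sqrt{\kappa N})$, (ii) follows. □

## 5 Arbitrary outputs with arbitrary penalties

We first explain the construction. With $\mu=\delta/s$ and $\nu=\delta s$, the relative loss of area in one iteration is about $\delta(t_k/s+s/t_k)$. For fixed $s$, an extreme penalty destroys the area. We therefore want $s$ to follow $t_k$, although $G$ must be fixed in advance.

We add a chain that carries two increasing quantities $E$ and $D$. They grow by at least about $\omega t_kD$ and $\omega E/t_k$ per iteration, where $\omega$ is of order $1/N$. If $s=E/D$, the total loss is then $O(\delta\omega^{-1}\log(ED))$. Once $E$ or $D$ is polynomially large, it stays large and keeps the iterates away from the hidden part of $G$. The logarithmic barrier of a second-order cone realizes the choice $s=E/D$ within a convex function.

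### 5.1 The construction

Fix $N\ge2$ and $\bar\gamma\ge2$, and put
$$n=500N,\quad\omega=\frac1{2n+1},\quad W=\frac{60}\omega,\quad\theta^2=\frac1{8N},\quad\delta=\frac{\omega}{216\,\bar\gamma\log(18W)},\quad\varepsilon=\frac{\sqrt\delta}{100}.$$
Then $\theta\le1/4$, $\delta\le\min\{\theta^2,\omega/2,\varepsilon\}$ and $\varepsilon\le\theta/100$.

The space is $\mathbb R^{2n}\times\mathbb C^2\times\mathbb R^2$. Its blocks are the *chain*, the rotor and the *key* $(z,z')$. The subspace $U$ is given by $y_{2j-1}=y_{2j}$ for $1\le j\le n$, $\xi'=0$ and $z'=0$. Let $S$ be the orthogonal map that changes the sign of the odd chain coordinates, sends $(\xi,\xi')$ to $(-\xi',\xi)$, and swaps $z$ and $z'$. It exchanges $U$ and $U^\perp$.

We describe the chain by the orthonormal coordinates $y^{\rm end}=(y_1,y_{2n})$ and
$$y^\circ=\Big(\Big(\frac{y_{2j}+y_{2j+1}}{\sqrt2}\Big)_{j=1}^{n-1},\ \Big(\frac{y_{2j}-y_{2j+1}}{\sqrt2}\Big)_{j=1}^{n-1}\Big).$$
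The map $S$ swaps the two components of $y^\circ$.

Let $p_j$, $1\le j\le n$, be a positive multiple of $(1+1/n)^j$, normalized so that $p=(p_1,\dots,p_{n-1})$ is a unit vector. Then $p_j^2\le8/n$. Define chain vectors $\varphi$ and $\psi$ by $\varphi_{2j-1}=\varphi_{2j}=\sqrt2\,p_j/(2+1/n)$ and $\psi=S\varphi$. Direct calculation gives
$$\varphi\in U,\quad\psi\in U^\perp,\quad\varphi^\circ=(p,-\omega p),\quad\psi^\circ=(-\omega p,p),\quad1\le\|\varphi\|\le2,\quad\|\varphi^{\rm end}\|\le\tfrac18.$$
Obtain $\bar p$ from $p$ by setting the entries with $j<N$ or $j>n-N$ to zero and normalizing. Then $\bar c:=\langle p,\bar p\rangle\ge0.98$ and $\|p-\bar p\|\le1/5$. The circular cone
$$C=\{X\in\mathbb R^{n-1}:\|X\|\le\sqrt2\langle\bar p,X\rangle\}$$
is self-dual, and every $X\in C$ satisfies
$$\tfrac12\langle\bar p,X\rangle\le\tfrac12\|X\|\le\langle p,X\rangle\le2\langle\bar p,X\rangle.\tag{5.1}$$

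Given $y$ and an auxiliary scalar $\chi$, define $X,X',E,Q,\eta$, all affine in $(y,\chi)$, by
$$y^\circ=(X+\omega\chi\bar p,\ -X'-\chi\bar p),\qquad E=\langle\bar p,X+\omega X'\rangle+\omega\chi,\tag{5.2}$$
$Q=1+\chi/\delta$ and $\eta=(\xi'+\theta\xi)/\delta$. For $E>0$, put
$$s=EQ-\tfrac12(|\xi|^2+|\eta|^2),\qquad Q_1=Q-\frac{|\xi+i\eta|^2}{2E}=\frac{s+\xi\wedge\eta}E.$$
Let $\ell(r)=-\log r$ for $r\ge1/W$, continued by its tangent line for $r<1/W$. On the open convex set $\{E>0,\ s>0\}$ define
$$\Phi_0=-\log s,\qquad\Phi_1^\pm=-\log E+\ell(Q_1)+\frac14-\frac EW\pm\frac z{\sqrt\delta},$$
and let both be $+\infty$ elsewhere. They are convex, because $s/E$ and $Q_1$ are concave and $\ell$ is convex and decreasing.

Let $\iota_+=0$, and let $\iota_-$ be the indicator of $\{y^{\rm end}=0\}$. We define functions of the form
$$y\mapsto\min_\chi\big\{\iota_C(X)+\iota_C(X')+\iota_{\{0\}}(z')+\iota_\pm(y)+\delta E+\delta\Phi\big\}.\tag{5.3}$$
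The choice $\Phi=\Phi_0$ gives $G^0_\pm$, and the choice $\Phi=\max\{\Phi_0,\Phi_1^\pm\}$ gives $G_\pm$. The expression in braces is closed, proper and convex. On its domain $\chi>-\delta$, and $X'\in C$ bounds $\chi$ from above locally uniformly in $y$. Thus the minimum is attained whenever it is finite, and these functions are closed, proper and convex.

The four problems of the main theorem have second objective $G_+$, $G_-$, $G'_+$ or $G'_-$, where
$$G'_\pm(y)=G_\pm^*(Sy)+2\delta$$
and $*$ denotes the convex conjugate. Note that
$$g\in\partial G'_\pm(y)\iff Sy\in\partial G_\pm(Sg).\tag{5.4}$$

Let $\bar\varphi$ be $\varphi$ with its first $2N$ and last $2N$ coordinates set to zero. Then $\|\bar\varphi\|^2\ge0.96$. The chain parts of $x^0$ and $\lambda^0$ are $\bar\varphi/\|\bar\varphi\|^2$ and its image under $S$, and their key parts are zero. Thus $\langle\varphi,x^0\rangle=\langle\psi,\lambda^0\rangle=1$ and $\|w^0\|\le3$.

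### 5.2 Subgradients

A vector $g$ is a subgradient of (5.3) at $y$ exactly when $(g,0)$ is a subgradient of the expression in braces at $(y,\chi)$ for some $\chi$. The sum rule applies, since $\Phi$ is continuous on its open domain. It gives the following description.

We have $X,X'\in C$, and there are $\Lambda,\Lambda'\in C$ with $\langle X,\Lambda'\rangle=\langle X',\Lambda\rangle=0$ and a subgradient $(\Phi_E,\Phi_Q,\Phi_\xi,\Phi_\eta,\Phi_z)$ of $\Phi$, such that, with $\alpha=-\delta(1+\Phi_E)$ and $D=-\Phi_Q$,
$$g^\circ=(-\Lambda'-\alpha\bar p,\ \Lambda+\omega\alpha\bar p),\qquad D=\langle\bar p,\Lambda+\omega\Lambda'\rangle+\omega\alpha,\tag{5.5}$$
$$\zeta=\Phi_\eta,\qquad\zeta'=\delta\Phi_\xi+\theta\Phi_\eta,\qquad g_z=\delta\Phi_z.\tag{5.6}$$
In addition $z'=0$, and $g^{\rm end}=0$ for the sign $+$ while $y^{\rm end}=0$ for the sign $-$. The second equation in (5.5) is stationarity in $\chi$.

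The subgradient of $\Phi$ is $(1-\varrho)\nabla\Phi_0+\varrho\nabla\Phi_1^\pm$ with $\varrho\in[0,1]$, where only active pieces have positive weight and $\varrho=0$ for $G^0_\pm$. Both pieces have $E$-derivative at most $-1/E$ and negative $Q$-derivative. Hence
$$\alpha\ge\delta(1/E-1)>-\delta,\qquad D\ge(1-\varrho)E/s.\tag{5.7}$$

Put
$$\tilde e=\langle\varphi^\circ,y^\circ\rangle,\qquad\tilde d=\langle\psi^\circ,g^\circ\rangle,\qquad\dot e=-\langle\varphi^\circ,g^\circ\rangle,\qquad\dot d=-\langle\psi^\circ,y^\circ\rangle.$$

**Lemma 5.1.** *For every subgradient pair $(y,g)$ of $G^0_\pm$ or $G_\pm$,*
$$\dot e\ge\omega\tilde d-\delta,\qquad\dot d\ge\omega\tilde e-\delta,\tag{5.8}$$
$$\tilde e\le2E+\delta,\quad E\le2\tilde e+\delta,\quad\tilde d\le2D+\delta,\quad D\le2\tilde d+\delta.\tag{5.9}$$
*Moreover, $\dot e\ge\alpha/2$ if $\alpha\ge0$.*

*Proof.* By (5.2) and (5.5),
$$\begin{aligned}\tilde e&=\langle p,X+\omega X'\rangle+2\bar c\omega\chi,&\dot d&=\langle p,X'+\omega X\rangle+\bar c(1+\omega^2)\chi,\\
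\tilde d&=\langle p,\Lambda+\omega\Lambda'\rangle+2\bar c\omega\alpha,&\dot e&=\langle p,\Lambda'+\omega\Lambda\rangle+\bar c(1+\omega^2)\alpha.\end{aligned}$$
This gives the last assertion. It also gives $\dot e-\omega\tilde d=(1-\omega^2)(\langle p,\Lambda'\rangle+\bar c\alpha)\ge-\delta$, and likewise for $\dot d$.

Both $\tilde e+2\bar c\omega\delta$ and $E+\omega\delta$ are sums of three nonnegative terms, involving $X$, $X'$ and $\chi+\delta$. By (5.1), corresponding terms differ by a factor of at most $2$. Since $4\omega\le1$, the first two inequalities in (5.9) follow. The other two are proved in the same way. □

For $G^0_\pm$, the conditions involving $\Phi$ are equivalent to $E,D>0$, $g_z=0$ and
$$\begin{gathered}s=\frac ED,\qquad\sigma:=\frac12\Big(\frac{|\xi|^2}s+s|\zeta|^2\Big),\qquad\chi=\delta\Big(\frac{1+\sigma}D-1\Big),\qquad\alpha=\delta\Big(\frac{1+\sigma}E-1\Big),\\
\zeta'=\frac\delta s\xi+\theta\zeta,\qquad\xi'=\delta s\zeta-\theta\xi.\end{gathered}\tag{5.10}$$
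Here $\eta=s\zeta$. In this case the chain contributes $-\alpha E-\chi D$ to $\langle y,g\rangle$, and the rotor contributes $2\delta\sigma$. Therefore
$$\langle y,g\rangle=\delta(E+D-2),\qquad G^0_\pm(y)=\delta(E-\log s).\tag{5.11}$$

Call a subgradient pair $(y,g)$ of $G^0_+$ *safe* if $y$ and $g$ vanish on the ends and the key, and either

- $\xi\wedge\zeta\ge1/2$, or
- $\xi\wedge\zeta\ge0$ and $\max\{E,D\}\ge6W$.

**Lemma 5.2.** *A safe pair is a subgradient pair of all four functions $G_\pm$, $G'_\pm$, and they have the same value at $y$.*

*Proof.* Put $\tilde J=\xi\wedge\zeta$. Then $Q_1=(1+\tilde J)/D>0$ and
$$\Phi_1^\pm-\Phi_0=[\ell(Q_1)+\log Q_1]-\log(1+\tilde J)+\tfrac14-E/W.$$
The bracket is nonpositive. Thus the difference is negative if $\tilde J\ge1/2$ or $E\ge6W$. Otherwise $D\ge6W$ and $WQ_1\le1/4$, so the bracket is at most $1-\log4<-1/4$. In every case $\Phi_1^\pm$ is inactive. Hence $g\in\partial G_\pm(y)$ and $G_\pm(y)=\delta(E-\log s)$.

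Replacing $(y,g)$ by $(Sg,Sy)$ exchanges $(X,X',\chi,E)$ with $(\Lambda,\Lambda',\alpha,D)$. It replaces $(\xi,\zeta,\xi',\zeta')$ by $(-\zeta,\xi,\zeta',-\xi')$ and $s$ by $1/s$. This preserves (5.2), (5.5), (5.10) and $\tilde J$, so $(Sg,Sy)$ is safe too. By (5.4), $g\in\partial G'_\pm(y)$. Finally, (5.11) gives
$$G'_\pm(y)=\langle y,g\rangle-\delta(D+\log s)+2\delta=\delta(E-\log s).\qquad\square$$

### 5.3 The iterates

**Lemma 5.3.** *Run (2.3) with $G=G^0_+$, any $t_k>0$ and any $\gamma_k\in[0,\bar\gamma]$. Then $(y^k,g^k)$ is safe for $0\le k<N$.*

*Proof.* **Support.** We claim that $x^k$ and $\lambda^k$ vanish on the key and on the first and last $2(N-k)$ chain coordinates. This holds for $k=0$. Assume it for some $k<N$.

The first equation of (2.3) shows that $y^k$ and $g^k$ vanish on the ends and the key. The two components of $(x^k+t_k\lambda^k)^\circ$ vanish for $j<N-k$ and $j>n-N+k$, as does $\bar p$. By (5.2) and (5.5), the same is true of $X-t_k\Lambda'$ and $t_k\Lambda-X'$.

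These two differences are Moreau decompositions with respect to $C$. The projection of a vector onto $C$ lies in the span of that vector and $\bar p$. Hence $X,X',\Lambda,\Lambda'$ all vanish at those indices. Since $\Pi$ acts on consecutive pairs of coordinates, the claim follows for $k+1$.

**Growth.** Put $e_k=\langle\varphi,x^k\rangle$ and $d_k=\langle\psi,\lambda^k\rangle$, so that $e_0=d_0=1$. We pair (2.3) with $\varphi$ and $\psi$. The ends vanish, so
$$\tilde e-e_k=t_k\dot e,\qquad\tilde d-d_k=\dot d/t_k,$$
$$e_{k+1}=e_k+\gamma_k(\tilde e-e_k),\qquad d_{k+1}=d_k+\gamma_k(\tilde d-d_k).$$
Suppose that $e_k,d_k\ge1$. By (5.8) and $\delta\le\omega/2$,
$$\tilde e-e_k\ge t_k\omega(\tilde d-\tfrac12),\qquad\tilde d-d_k\ge\omega(\tilde e-\tfrac12)/t_k.$$
Substitution gives $(1-\omega^2)(\tilde e-\frac12)\ge e_k-\frac12+t_k\omega(d_k-\frac12)>0$, and similarly $\tilde d>\frac12$. It follows that $\tilde e\ge e_k$ and $\tilde d\ge d_k$, and then
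$$\tilde e-e_k\ge\tfrac12t_k\omega\tilde d,\qquad\tilde d-d_k\ge\tfrac12\omega\tilde e/t_k.\tag{5.12}$$
By induction, $e_k$ and $d_k$ are nondecreasing. Also, (5.9) gives
$$\tilde e/3\le E\le3\tilde e,\qquad\tilde d/3\le D\le3\tilde d.\tag{5.13}$$

**Area.** By (5.10), Lemma 2.2 applies with $q=\theta^2+\delta^2\le1/(4N)$. Using (5.12) and (5.13),
$$a_k=\delta\Big(\frac{t_kD}E+\frac E{t_kD}\Big)\le\frac{18\delta}\omega\Big[\Big(1-\frac{e_k}{\tilde e}\Big)+\Big(1-\frac{d_k}{\tilde d}\Big)\Big].\tag{5.14}$$
In particular, $a_k\le1/12$ and $\gamma_ka_k\le1/6$. Thus
$$\frac{J_{k+1}}{J_k}=1-\frac{\gamma_ka_k+\gamma_k(2-\gamma_k)q}{1+a_k+q}\ge1-\gamma_ka_k-q>0,$$
and $\xi^k\wedge\zeta^k>0$ for every $k<N$.

We have $e_{k+1}/e_k\ge1+\gamma_k(1-e_k/\tilde e)$, and likewise for $d_k$. Moreover, $\log(1+r)\ge r/\bar\gamma$ on $[0,\bar\gamma]$. Hence (5.14) yields
$$\sum_{j<k}\gamma_ja_j\le\frac{18\bar\gamma\delta}\omega\log(e_kd_k)=\frac{\log(e_kd_k)}{12\log(18W)}.$$
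If $e_k,d_k\le18W$, this sum is at most $1/6$, and
$$\xi^k\wedge\zeta^k\ge1-\sum_{j<k}\gamma_ja_j-a_k-Nq\ge\tfrac12.$$
Otherwise (5.13) gives $\max\{E,D\}\ge6W$. The pair is safe in both cases. □

### 5.4 Exact and approximate solutions

**Lemma 5.4.** *Each of the four problems has a KKT point, and $R\le11$.*

*Proof.* For $h\in(0,1]$, minimize the strongly convex function
$$G^0_\pm(y)+\tfrac h2\|\Pi y\|^2+\tfrac1{2h}\|\Pi^\perp y\|^2.$$
This gives a subgradient pair with $\Pi g=-h\Pi y$ and $\Pi^\perp y=-h\Pi^\perp g$. Each block contributes a nonpositive amount to $\langle y,g\rangle$. Hence the rotor parts vanish, and $E+D\le2$ by (5.11). The key parts vanish as well.

By (5.2) and (5.5), $y^\circ$ and $g^\circ$ are bounded independently of $h$. So are the ends. Indeed, $g_1+g_2=-h(y_1+y_2)$ and $y_1-y_2=-h(g_1-g_2)$, one of $y_1,g_1$ is zero, and the other end is similar. Letting $h\to0$ along a subsequence gives $g\in\partial G^0_\pm(y)$ with $y\in U$ and $g\in U^\perp$. At this pair $E+D=2$, by (5.11).

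Write $y^\circ=(Y,-Y')$. Both $Y+\omega\delta\bar p$ and $Y'+\delta\bar p$ lie in $C$. Since $\langle\bar p,Y\rangle\le E\le2$, we get $\|Y\|\le3$. From $y\in U$ we get $\|y^{\rm end}\|\le\|y^\circ\|$ and $\langle\psi,y\rangle=0$. Hence
$$\langle p,Y'\rangle\le3\omega+(3+\|Y'\|)/8.$$
By (5.1), $\|Y'\|\le2\langle p,Y'\rangle+3\delta$, and so $\|Y'\|\le2$. Thus $\|y\|^2\le26$. The same argument with $\varphi$ gives $\|g\|^2\le26$.

Now change $z$ to $\mp\sqrt\delta/4$. This makes $\Phi_1^\pm\le\Phi_0$, so $(y,g)$ is a KKT pair for $G_\pm$, of norm at most $8$. By (5.4), $(S^{-1}g,S^{-1}y)$ is a KKT pair for $G'_\pm$. Finally, $\|w^0\|\le3$. □

**Lemma 5.5.** *If an admissible pair $(x,\lambda)$ has residual at most $\varepsilon$ for both $G_+$ and $G_-$, then $\langle\psi,\lambda\rangle>\langle\varphi,x\rangle$.*

*Proof.* By (2.4) and the two end conditions, $\|\lambda^{\rm end}\|\le\varepsilon$ and $\|x^{\rm end}\|\le\varepsilon$. Choose the sign for which $\pm x_z\ge0$, and take $(y,g)$ from (2.4) for $G_\pm$. Its ends have norm at most $2\varepsilon$. Therefore
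$$\dot e,\ \dot d,\ |\tilde e-\langle\varphi,x\rangle|,\ |\tilde d-\langle\psi,\lambda\rangle|\ \le\ 3\varepsilon.\tag{5.15}$$
By (5.8) and (5.9), $E,D\le3/\omega$. The last assertion of Lemma 5.1 gives $\alpha\le6\varepsilon$. Then (5.7) gives $\delta/E\le7\varepsilon$, so $E\ge1000\varepsilon$.

Next, $\varrho\sqrt\delta=|g_z|\le\varepsilon$, so $\varrho\le1/100$. The piece $\Phi_0$ is therefore active, that is, $\Phi_0\ge\Phi_1^\pm$. We also have
$$\pm z/\sqrt\delta\ge-1/100,\qquad E/W\le1/20,\qquad s/E\ge0.99/D\ge1/W.$$
If $\xi\wedge\eta<s/8$, then $\ell(Q_1)\ge-\log(9s/(8E))$. This would give
$$\Phi_1^\pm-\Phi_0\ge\tfrac14-\tfrac1{20}-\tfrac1{100}-\log\tfrac98>0.$$
Hence $\xi\wedge\eta\ge s/8$.

We claim that $s<1/20$. Suppose not. Since $\xi'=\delta\eta-\theta\xi$ and $|\xi'|\le\varepsilon$, we have $\varepsilon|\eta|\ge|\xi'\wedge\eta|\ge\theta s/8$. Consequently,
$$|\eta|\ge\frac{\theta s}{8\varepsilon}\ge\frac12,\qquad|\xi|\le\frac{\varepsilon+\delta|\eta|}\theta\le\frac{|\eta|}2.$$
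The gradients of $\Phi_0$ in $\xi$ and $\eta$ are $\xi/s$ and $\eta/s$. Those of $\Phi_1^\pm$ have norm at most $(|\xi|+|\eta|)/s$, because $|\ell'(Q_1)|\le1/Q_1$ and $EQ_1\ge s$. By (5.6),
$$s|\zeta'|\ge0.99(\theta|\eta|-\delta|\xi|)-0.01(\theta+\delta)(|\xi|+|\eta|)\ge\theta|\eta|/2.$$
Thus $|\zeta'|\ge\theta^2/(16\varepsilon)>\varepsilon$, contrary to (2.4). The claim is proved.

Now (5.7) gives $D\ge19E$. By (5.9) and (5.15),
$$\langle\psi,\lambda\rangle-\langle\varphi,x\rangle\ge\frac{D-\delta}2-2E-\delta-6\varepsilon\ge7E-8\varepsilon>0.\qquad\square$$

We can now prove the main result.

**Theorem 5.6.** *There is an absolute constant $c>0$ with the following property. For all $N\ge2$ and $\bar\gamma\ge2$ there are four problems (1.1) in dimension $1000N+6$ that differ only in $G$, and a common starting pair with $R\le11$ for each, such that:*

*(i) for all $\beta_k>0$ and $\gamma_k\in[0,\bar\gamma]$, the first $N$ iterations of (2.1) give the same iterates and objective values on the four problems;*

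*(ii) every admissible pair has residual at least $c/\sqrt{\bar\gamma N\log N}$ on one of them.*

*Proof.* Lemma 5.4 gives the bound on $R$. By Lemmas 5.2 and 5.3, the run with $G^0_+$ satisfies (2.3) for each of the four functions, with equal objective values. Since (2.3) has a unique solution, (i) follows.

Suppose that $(x,\lambda)$ has residual at most $\varepsilon$ on all four problems. Lemma 5.5 gives $\langle\psi,\lambda\rangle>\langle\varphi,x\rangle$. By (2.4) and (5.4), the admissible pair $(S\lambda,Sx)$ has residual at most $\varepsilon$ for $G_+$ and $G_-$. Applying Lemma 5.5 to this pair gives $\langle\varphi,x\rangle>\langle\psi,\lambda\rangle$, a contradiction. Finally, $\varepsilon\ge c/\sqrt{\bar\gamma N\log N}$ by the definition of $\delta$. □

**Remark 5.7.** Consider any procedure that learns about $G$ only from runs of (2.1) of length at most $N$, started at $w^0$, with parameters as in (i). It may choose them adaptively or at random, backtrack, make any number of runs, and return any point. By (i), its output has the same distribution on the four problems. By (ii), on one of them the residual is at least $c/\sqrt{\bar\gamma N\log N}$ with probability at least $1/4$. Theorem 4.1 gives the corresponding statement with probability $1/2$.

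In particular, the data behind the $O(1/N)$ ergodic gap bound of [4] cannot in general be converted into a point with residual $O(N^{-r})$ for any $r>1/2$. Restarting from an average is not excluded by the theorem, because it changes the iteration.

## 6 Conclusions

For the worst-case residual on (1.1), untuned ADMM is exactly optimal among all tunings of (2.1) when the output is the last iterate. With arbitrary outputs, it is optimal up to a constant for penalties in a fixed compact range. It is optimal up to a factor $O(\sqrt{\log N})$ for arbitrary penalties and bounded nonnegative relaxation factors, which include the range $(0,2)$ of [4]. These are worst-case statements, and they are consistent with the gains that over-relaxation shows on particular problems. They show that, within these ranges, reaching the $O(1/N)$ residual requires a change to the iteration itself.

We have not determined whether the logarithm in Theorem 5.6 is necessary. Our results on arbitrary outputs also leave open the case of unrestricted penalties combined with negative or unbounded relaxation factors. Matrix-valued parameters and separate multiplier step sizes are outside the scheme (2.1).
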